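# A Sharp Gain-Delay-SNR Limit on Passive Swing Recovery in Charge-Redistribution In-memory Architectures with Ideal Switches

Claude

*Autonomous unpublished manuscript*

**Abstract**—The output swing of an $N$-dimensional charge-redistribution dot product shrinks as $1/\sqrt N$. Gonugondla, Sakr, Dbouk and Shanbhag showed that the noise-limited ADC energy therefore grows linearly in $N$, even at minimum ADC precision. This paper determines how much of that growth can be removed with capacitors and switches alone. We assume ideal switches, complete settling, arbitrarily many capacitors of arbitrary sizes, no voltage limits, and a parasitic fraction $\varepsilon>0$ on every plate. Over all topologies, the least loss of $kT/C$-limited SNR at voltage gain $G$ with $T$ switching phases is, in natural-log units,
$$(1+o(1))\,\frac{(\ln G^2)^2}{\Lambda(\varepsilon)^2\,T}$$
as $G\to\infty$ and $T/\ln G\to\infty$ at fixed $\varepsilon$. The constant $\Lambda(\varepsilon)$ solves a one-dimensional variational problem, and $\Lambda(\varepsilon)\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$. We also prove an explicit lower bound for all $G>1$ and $T\ge1$, and find the exact supremum of the gain in $T$ phases. In this model, order $\ln^2N$ phases are necessary and sufficient to keep the energy of an ADC with fixed sampling capacitance bounded as $N$ grows. Switch-driver energy is not counted.

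## I. Introduction

Charge redistribution (QR) is a leading way to realize accurate in-memory computing architectures (IMCs). Each bit-cell places one product on a capacitor, and the $N$ capacitors of a column are then shorted together. The resulting voltage is an average, so its standard deviation falls as $1/\sqrt N$. The column analog-to-digital converter (ADC) has to resolve this shrinking signal.

Gonugondla et al. [1] quantified the cost using the ADC energy model of [2]. Their minimum precision criterion (MPC) lowers the ADC energy of QR-based IMCs from order $N^2$ to order $N$. The remaining factor $N$ is due to lost swing, and this growth is one of their design conclusions. Later work optimizes the quantizer [3], [4] or the allocation of ADC resolution [5], taking the swing as given. Reference [5] still names the falling swing as the main source of information loss in the ADC.

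Yet averaging does not destroy the signal energy. It leaves that energy on a large capacitance at a small voltage. Stacking capacitors raises the voltage, as is done in some ADCs [6], but charge sharing and plate parasitics dissipate part of the signal. A cascade of identical stages loses a fixed fraction per stage, and hence a power of the total gain. This prompts the question: *How much of the swing can any passive network recover, and at what price in delay and SNR?*

The theory of switched-capacitor power converters does not settle this. It bounds the conversion ratio in terms of the number of ideal capacitors [7] and analyzes losses in periodic steady state [8]. Stepwise charging [9] and the multiphase converters of Butzen and Steyaert [10], [11] reduce losses through intermediate voltage levels, which a supply builds up over many cycles. A dot product (DP) is a single packet of charge, so all such levels must be built from the signal and then returned to it. To our knowledge, neither a loss bound over all topologies nor a construction with vanishing loss was known in this setting.

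Under the model of Section II, this paper: 1) finds the largest gain possible in $T$ phases; 2) bounds the loss of every network from below; 3) shows that a single packet can be converted with loss $O(1/T)$ at fixed gain, for any fixed parasitics; and 4) obtains the asymptotically exact trade-off among gain, delay and loss.

Some of the ideas have earlier origins. Our rectangular capacitor cycle is essentially the principle of [11]. Laws of the form (length)$^2$/(number of steps) are familiar in finite-time thermodynamics [12]. Optimizing an exponent in our converse resembles Davies' method for heat kernels [13].

Section II sets up the model and Section III states the limits. Section IV develops the constructions, Section V applies the results to QR-based IMCs, and Section VI lists the conclusions. The longer derivations are in the appendices.

## II. Notation and Preliminaries

### A. General Notation

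Logarithms are natural unless marked, and $x\sim y$ means $x/y\to1$. Constants may depend on $\varepsilon$. The unit point mass at $x$ is $\delta_x$. The positive and negative parts of a signed measure $\sigma$ are $\sigma^+$ and $\sigma^-$. A scalar function acts on a pair coordinatewise, so that $g(a,b)=(g(a),g(b))$.

### B. The QR Dot Product and Its ADC

In the QR model of [1], $N$ capacitors of value $C_{\rm o}$ hold voltages $V_j\propto w_jx_j$, and charge sharing yields $\frac1N\sum_jV_j$. The ADC energy is modeled as
$$E_{\rm ADC}=k_1\Big(B_{\rm ADC}+\log_2\frac{V_{\rm dd}}{V_{\rm c}}\Big)+k_2\Big(\frac{V_{\rm dd}}{V_{\rm c}}\Big)^24^{B_{\rm ADC}},\tag{1}$$
where $V_{\rm c}$ is the range to be quantized. Under MPC, $B_{\rm ADC}$ is independent of $N$ and $V_{\rm c}\propto1/\sqrt N$. With a voltage gain $G$ ahead of the ADC, the second (noise-limited) term is proportional to $N/G^2$.

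### C. The Passive Network Model

A capacitor of *size* $c>0$ has capacitance $cC_{\rm o}$ between its plates and $\varepsilon cC_{\rm o}$ from each plate to ground. Its *state* is the pair $\varphi=(a,b)$ of plate potentials. It is *blank* if $\varphi=0$. In units of $C_{\rm o}$, its plate charges are $cK\varphi$, where
$$K=\begin{pmatrix}1+\varepsilon&-1\\-1&1+\varepsilon\end{pmatrix}.$$

We use the energy inner product $\langle\varphi,\varphi'\rangle=\varphi^{\mathsf T}K\varphi'$. Its norm satisfies
$$|\varphi|^2=X^2+Y^2,\qquad X=(a-b)\sqrt{1+\varepsilon/2},\quad Y=(a+b)\sqrt{\varepsilon/2}.\tag{2}$$
Polar coordinates $(r,\theta)$, gradients and area refer to the $(X,Y)$ plane. The radial and angular unit vectors are $\omega$ and $\omega^\perp$. With $m=\max(|a|,|b|)$ and $c_\varepsilon=\varepsilon(2+\varepsilon)/(1+\varepsilon)$,
$$c_\varepsilon m^2\le|\varphi|^2\le(4+2\varepsilon)m^2.\tag{3}$$

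In one *phase*, switches partition the plates and ground into nets in an arbitrary way. The new states $\varphi_i'$ have a single potential on each net. The grounded net has potential zero, and every other net conserves its charge. Equivalently, a phase is an orthogonal projection for the norm $(\sum_ic_i|\varphi_i|^2)^{1/2}$. Charge conservation gives
$$\sum_ic_i\langle g(\varphi_i'),\varphi_i'-\varphi_i\rangle=0\quad\text{for every function }g\text{ with }g(0)=0.\tag{4}$$

A *$T$-phase network* is a finite set of capacitors with a fixed sequence of $T$ phases. Initially, a *source bank* of total size $n_{\rm in}$ is in state $(V,0)$ and all other capacitors are blank. At the end, a *load bank* of total size $n_{\rm out}>0$ is in state $(GV,0)$. Either bank may be divided into capacitors of any sizes. The network is linear, so we take $V=1$.

We do not model voltage limits, charge injection or switch-driver energy. The converse bounds cover extra wiring capacitance, which is a capacitor with one plate always grounded. They also cover networks that receive the $V_j$ separately and output $G$ times their mean, as is seen by making all $V_j$ equal.

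## III. Limits on Passive Swing Recovery

### A. The Loss Metric

The *loss* of a network is
$$L=\ln\frac{n_{\rm in}}{n_{\rm out}G^2}\ge0.\tag{5}$$
Thus $e^{-L}$ is the fraction of the signal energy delivered to the load. Let $L^*(G,T)$ be the infimum of $L$ over $T$-phase networks with gain $G$.

The $kT/C$ noise variance of a bank is inversely proportional to its size, so $L$ is also the loss in thermal SNR. Noise does not accumulate over the phases. Indeed, normalize the equilibrium noise covariance to $I$. A fully settled phase with projection $\Pi$ retains covariance $\Pi$ and adds covariance $I-\Pi$.

### B. Bounds for All Parameters

**Theorem 1.** *For $T\ge1$, let*
$$G_T=\tfrac12\big(1+(1+2/\varepsilon)^T\big).\tag{6}$$
*Every gain $0<G<G_T$ is realized by a $T$-phase network, and no gain $G>G_T$ is.*

Parasitics therefore cap the gain however many capacitors are used. Below the cap, gain costs SNR.

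**Theorem 2.** *Let $\bar\Lambda=\ln\big(8e^2(1+1/\varepsilon)\big)$. For all $G>1$ and $T\ge1$,*
$$L^*(G,T)\ge\frac45\cdot\frac{(\ln G^2)^2}{\bar\Lambda^2\,T}.\tag{7}$$

### C. The Sharp Law

Let $\Gamma(a,b)=(a\ln|a|,\,b\ln|b|)$, with $0\ln0=0$. On the unit circle, write $\Gamma(\omega)=\alpha(\theta)\omega+\beta(\theta)\omega^\perp$. The functions $\alpha$ and $\beta$ are continuous and $\pi$-periodic. Define
$$\kappa=\inf_\psi\max_\theta\sqrt{(\psi-\alpha)^2+(\psi'/2-\beta)^2},\qquad\Lambda(\varepsilon)=4\kappa,\tag{8}$$
where $\psi$ ranges over smooth $\pi$-periodic functions.

**Theorem 3.** *Fix $\varepsilon>0$. As $G\to\infty$ and $T/\ln G\to\infty$,*
$$L^*(G,T)\sim\frac{(\ln G^2)^2}{\Lambda(\varepsilon)^2\,T}.\tag{9}$$
*Moreover, $0<\Lambda(\varepsilon)\le\bar\Lambda$, and $\Lambda(\varepsilon)\sim\ln(1/\varepsilon)$ as $\varepsilon\to0$.*

Appendix A proves the converse statements and the properties of $\Lambda$. The matching constructions are in Section IV and Appendices B and C.

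## IV. Constructing Low-Loss Networks

### A. The Ensemble Model

It is convenient to design with a continuum of capacitors. An *ensemble* is a finite measure $\mu$ of bounded support on the state plane, with mass standing for size. Blanks are free, so mass at the origin is ignored. The *energy* of $\mu$ is $e(\mu)=\int|\varphi|^2d\mu$.

A *move* $\varphi\to\varphi'=(a',b')$ draws the two charges $K(\varphi'-\varphi)$ from the potential levels $a'$ and $b'$. Let $\pi$ be a finite measure of bounded support on moves, with marginals $\pi_{\rm in}$ and $\pi_{\rm out}$. Its *draw* is the signed measure $\mathrm{dr}(\pi)$ on $\mathbb R\setminus\{0\}$ defined by
$$\int g\,d\,\mathrm{dr}(\pi)=\int\langle g(\varphi'),\varphi'-\varphi\rangle\,d\pi\tag{10}$$
for bounded measurable $g$ with $g(0)=0$. We call $\pi$ *balanced* if its draw is zero. Expanding $|\varphi|^2$ about $\varphi'$ gives
$$e(\pi_{\rm in})-e(\pi_{\rm out})=\int|\varphi'-\varphi|^2d\pi-2\int s\,d\,\mathrm{dr}(\pi)(s).\tag{11}$$

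Write $\mu\to_1\nu$ if some balanced $\pi$ has $\pi_{\rm in}\le\mu$ and $\pi_{\rm out}\ge\nu$ away from the origin. Write $\mu\to_T\nu$ for a chain of $T$ such steps. Idle moves are balanced, so a chain can always be lengthened. These relations can be added and multiplied by positive constants.

Let $S_\lambda$ multiply potentials by $\lambda$ and masses by $\lambda^{-2}$. It preserves both the energy and the relation $\to_T$.

The next lemma returns from ensembles to finite networks.

**Lemma 1.** *If $\delta_{(1,0)}\to_Tc\,\delta_{(G',0)}$ with $c>0$, and $0<G<G'$, then some $T$-phase network has $n_{\rm in}=1$, $n_{\rm out}\ge c$ and gain $G$.*

*Proof.* Add a finite stock of blanks at the start, and add idle moves for unused capacitors. Consecutive marginals then agree, so the steps glue into a finite measure $\mathbb P$ on trajectories $(\varphi_0,\dots,\varphi_T)$.

Let $[\cdot]$ round potentials to a finite grid containing $0$ and $G'$. Group the trajectories by $(\varphi_0,[\varphi_1],\dots,[\varphi_T])$, and make each group one capacitor whose size is its mass. In phase $t$, join the plates with equal rounded potential and ground those rounded to $0$.

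This phase acts as the projection $\Pi_t$ in $L^2(\mathbb P)$ onto $\{g([\varphi_t]):g(0)=0\}$. Balance gives $\Pi_t\varphi_{t-1}=\Pi_t\varphi_t$, and hence
$$\|\Pi_T\cdots\Pi_1\varphi_0-\varphi_T\|\le\sum_t\|\Pi_t\varphi_t-\varphi_t\|\le\sum_t\|[\varphi_t]-\varphi_t\|.$$
The right side tends to zero as the grid is refined.

The groups with $[\varphi_T]=(G',0)$ have total size at least $c$ and end in parallel. Their common voltage tends to $G'$, so it eventually exceeds $G$. Adding a blank in parallel in the last phase lowers this voltage continuously toward zero as the blank grows. Choose its size to give $G$. ∎

### B. Taps, Ladders and Loops

*1) Taps:* A tap moves one plate from potential $a$ to $s$ and keeps the charge on the other plate fixed. It draws $c_\varepsilon(s-a)$ at level $s$ and nothing elsewhere. Consequently, a draw of total variation $x$ on $[-v,v]$ can be cancelled by tapping mass at most $x/c_\varepsilon$ of either state $\pm(v+1,-v-1)$. The positive plate cancels the positive part of the draw, and the negative plate cancels the rest.

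*2) Ladders:* For $P>0$ and $Q\ge0$, put
$$P^*=\frac{(1+\varepsilon)P+Q}{\varepsilon},\qquad Q^*=\frac{P+(1+\varepsilon)Q}{\varepsilon}.$$
If $0<P'<P^*$ and $0\le Q'<Q^*$, then for some $c>0$,
$$\delta_{(P,-Q)}\to_1c\,\delta_{(P',-Q')}.\tag{12}$$

To see this, let $x_i=iP'/n$ with $n$ large. For $1\le i\le n$, the move $(P,-Q)\to(x_i,x_{i-1})$ draws
$$\varepsilon(x_i-P^*)+P'/n<0\ \text{ at }x_i,\qquad\varepsilon(x_{i-1}+Q^*)-P'/n>0\ \text{ at }x_{i-1}.$$
Positive weights chosen in succession cancel the draws at $x_1,\dots,x_{n-1}$, leaving only a negative draw at $P'$. If $Q'>0$, the moves to $(-(i-1)Q'/n,-iQ'/n)$ likewise leave only a positive draw at $-Q'$. A blank moving to $(P',-Q')$ has draws of the opposite signs. Scaling the ladders to cancel them proves (12).

Iterating $(P,Q)\mapsto(P^*,Q^*)$ from $(1,0)$ gives $P_t-Q_t=1$ and $P_t+Q_t=(1+2/\varepsilon)^t$. Thus $P_T=G_T$. By continuity, (12) and Lemma 1 prove the existence half of Theorem 1.

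*3) Loops:* A *path* consists of $n$ equal moves along a segment, each of unit weight. They are executed in the same phase by different capacitors. Consider the four paths
$$(0,0)\to(s,0)\to(s,1)\to(0,1)\to(0,0).$$
The draws of the moving plates cancel between opposite sides, except at the endpoints. The fixed plates draw $-1$ at level $s$ and $s$ at level $1$. The total draw of this loop (upper sign), or of its reverse (lower sign), is
$$\mp(\delta_s-s\delta_1)+\frac{1+\varepsilon}{n}(s\delta_s+\delta_1).\tag{13}$$
Up to $O(1/n)$, a loop is an ideal transformer whose ratio does not depend on the parasitics.

### C. Nearly Lossless Conversion

For $M\ge2$, let $\mathcal C_M$ be the set of ensembles on $[-1,1]^2$ with energy $1$ and mass at most $M$.

**Theorem 4.** *There are $C$ and $T_0$, depending only on $\varepsilon$ and $M$, such that for all $\mu,\nu\in\mathcal C_M$ and all integers $\tau\ge T_0$,*
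$$(1+C/\tau)\,\mu\to_\tau\nu.\tag{14}$$

By scaling, the same constants apply to ensembles on $[-v,v]^2$ with common energy $E>0$ and masses at most $ME/v^2$. With Lemma 1 and Theorem 2, this gives $L^*(G,T)=\Theta(1/T)$ as $T\to\infty$ for each fixed $G>1$.

Appendix B builds a pump out of loops. The pump has to be charged before use and emptied afterwards, and smaller, faster pumps do this recursively.

Repeated doubling by (14) gives the order of (9). To obtain the constant, Appendix C spreads the signal over many voltage scales and moves all of them upward together.

## V. Energy-Delay-Accuracy Trade-offs in QR-based IMCs

Place a $T$-phase network between a QR column and its ADC, so that $n_{\rm in}=N$. At fixed $B_{\rm ADC}$, it divides the noise-limited term of (1) by $G^2$.

**Corollary 1.** *Fix $\varepsilon>0$ in the model of Section II.*

*(a) For a fixed loss budget $L_0>0$, the supremum $G$ of the achievable gains satisfies*
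$$\ln G^2\sim\Lambda\sqrt{L_0T}\qquad(T\to\infty).\tag{15}$$

*(b) Require $n_{\rm out}\ge c$ for a fixed ADC sampling capacitance $cC_{\rm o}$. Let $\mathcal E(N,T)$ be the infimum of $N/(cG^2)$. As $N\to\infty$ and $T/\ln N\to\infty$,*
$$\ln\mathcal E(N,T)\sim\frac{\ln^2N}{\Lambda^2T}.\tag{16}$$
*Furthermore, $\mathcal E(N,T)$ stays bounded as $N\to\infty$ if and only if $T=\Omega(\ln^2N)$.*

*Proof.* (a) Theorem 2 confines $\ln G$ to $O(\sqrt T)$. There $T/\ln G\to\infty$, so (9) applies.

(b) The constraint reads $L\le\ln(N/(cG^2))$. If the right side lies between $0$ and $2\ln^2N/(\Lambda^2T)=o(\ln N)$, then $\ln G^2\sim\ln N$. Hence (9) gives the threshold (16).

If $\mathcal E$ is bounded, some networks have $L=O(1)$ and $\ln G^2=\ln N-O(1)$. Theorem 2 then forces $T=\Omega(\ln^2N)$. The other direction follows from (16). ∎

For a sense of scale, take $\varepsilon=0.05$ and $G^2=512$. One phase cannot deliver this gain, since $G_1=21$. With $T$ phases, Theorem 2 forces a loss of at least $2.6/T$ dB.

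## VI. Conclusions and Summary

Within the ideal-switch model, the results give the following guidelines.

- The linear growth of ADC energy found in [1] can be removed by a passive readout. With a fixed sampling capacitance, this takes order $\ln^2N$ phases, and no topology needs fewer.
- At a fixed thermal SNR loss $L_0$, the best saving in noise-limited ADC energy is $\exp\big((1+o(1))\Lambda\sqrt{L_0T}\big)$ as $T\to\infty$.
- Plate parasitics cap the gain per phase but set no floor on the loss. Asymptotically they enter only through $\Lambda(\varepsilon)$, which is logarithmic in $1/\varepsilon$ for small $\varepsilon$.

The constructions are existence proofs. We have not bounded their number of capacitors or their switch-driver energy, and we do not claim that they lower the total energy of a macro. The corresponding limit with a minimum capacitor size and a cost per switch remains open.

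## Appendix A: Converse Bounds

**Derivation of the upper bound in Theorem 1:**

Suppose that all potentials lie in $[-Q_t,P_t]$, with $P_t,Q_t$ as in Section IV-B. Then every plate has charge per unit size in $[-\varepsilon Q_{t+1},\varepsilon P_{t+1}]$.

After the next phase, consider a net of highest potential $v>0$. It is not grounded, and each of its plates has charge per unit size at least $(1+\varepsilon)v-v=\varepsilon v$. Charge conservation gives $v\le P_{t+1}$. The lowest potential is treated in the same way. By induction, $G\le P_T=G_T$. ∎

**Derivation of (7):**

Let $p>0$, $q=2+p$, $g(s)=s|s|^p$ and $D=\bar\Lambda/4$. In the coordinates (2), $g(\varphi)=(z_-X,z_+Y)$, where
$$z_\pm=\frac{g(a)\pm g(b)}{a\pm b}.$$
If a denominator vanishes, set that ratio to $m^p$. Otherwise, for some $t\in[0,1]$, the ratio $z_\pm/m^p$ equals
$$\frac{1-t^{1+p}}{1-t}\in[1,1+p]\qquad\text{or}\qquad\frac{1+t^{1+p}}{1+t}\in[2^{-p},1].$$
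Therefore
$$(m/2)^p\le z_\pm\le(em)^p.\tag{17}$$
By (3), all the numbers $z_\pm/|\varphi|^p$ lie in one interval $[A,B]$ with $B/A=e^{2pD}$.

For one phase, put $\Sigma=\sum_ic_i|\varphi_i|^q$ and $\Sigma'=\sum_ic_i|\varphi_i'|^q$. We may assume $\Sigma'>0$. Choose $i$ with probability $c_i|\varphi_i'|^q/\Sigma'$. Then choose the sign $-$ or $+$ with probabilities proportional to $X^2$ and $Y^2$ at $\varphi_i'$. Let $z$ be the corresponding value of $z_\pm/|\varphi_i'|^p$. With $q'=q/(q-1)\le2$,
$$\sum_ic_i\langle g(\varphi_i'),\varphi_i'\rangle=\Sigma'\,\mathbb Ez,\qquad\sum_ic_i|g(\varphi_i')|^{q'}\le\Sigma'(\mathbb Ez^2)^{q'/2},$$
where the second relation uses Jensen's inequality.

By (4), the first sum equals $\sum_ic_i\langle g(\varphi_i'),\varphi_i\rangle$. Hölder's inequality now gives
$$(\Sigma'/\Sigma)^{1/q}\le\frac{\sqrt{\mathbb Ez^2}}{\mathbb Ez}\le\frac{A+B}{2\sqrt{AB}}=\cosh(pD).$$
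The middle step is Kantorovich's inequality:
$$\mathbb Ez^2\le(A+B)\mathbb Ez-AB\le\frac{(A+B)^2}{4AB}(\mathbb Ez)^2.$$

Over $T$ phases, $n_{\rm out}G^q\le n_{\rm in}\cosh(pD)^{qT}$. Hence
$$L\ge p\ln G-(1+p/2)Tp^2D^2.$$
By Theorem 1, $\ln G\le T\ln(1+2/\varepsilon)\le T(4D-3.2)\le\frac54TD^2$. The choice $p=2\ln G/(5TD^2)$ is therefore at most $1/2$. It gives $L\ge(\ln G)^2/(5TD^2)$, which is (7). ∎

**Derivation of the properties of $\Lambda$:**

Suppose that $\kappa=0$. Then $\alpha$ is $C^1$ with $\alpha'=2\beta$, and so $\Gamma=\frac12\nabla\big(r^2(\ln r+\alpha-\frac12)\big)$. This makes $K\Gamma$ an ordinary gradient in $(a,b)$. For $a,b>0$, however, its cross derivatives are $-\ln b-1$ and $-\ln a-1$. Hence $\kappa>0$.

Letting $p\to0$ in (17) shows that $\Gamma(\varphi)=(l_-X,l_+Y)$ with $l_\pm\in[\ln(m/2),\ln(em)]$. On the unit circle, these numbers lie in one interval of length $2D$. Taking $\psi$ to be its midpoint gives $\kappa\le D$, that is, $\Lambda\le\bar\Lambda$.

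The same formula gives $|\alpha-\ln m|\le1$ and $|\beta|\le1$. If the maximum in (8) is $\kappa_1$ for some $\psi$, then $|\psi'|\le2(\kappa_1+1)$. Thus, for $0<\theta<\pi/2$,
$$\alpha(\theta)-\alpha(0)\le2\kappa_1+2(\kappa_1+1)\theta.$$
We have $m\le1/2$ at angle $0$, and $m\ge\sin\theta/\sqrt{2\varepsilon}$ at angle $\theta$. Taking $\theta=1/\ln(1/\varepsilon)$ gives $4\kappa\ge(1-o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. Since $\bar\Lambda\sim\ln(1/\varepsilon)$, the claim follows. ∎

**Derivation of the lower bound in (9):**

Fix $\kappa_1>\kappa$, and choose $\psi$ whose maximum in (8) is at most $\kappa_1$. Keep $g(s)=s|s|^p$, and put
$$F(\varphi)=r^{2+p}e^{p(\psi(\theta)-1/2)}.$$
As $p\to0$, we have $g(\varphi)=\varphi+p\Gamma(\varphi)+O(p^2)$ uniformly on the unit circle. On that circle, therefore,
$$\nabla F-2g=2p\big[(\psi-\alpha)\omega+(\psi'/2-\beta)\omega^\perp\big]+O(p^2).$$
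The Hessian of $F$ is $2I+O(p)$ on $\frac12\le r\le2$. By homogeneity, $F$ is convex for small $p$.

For $|\varphi'|=1$ and $|v|\le1/2$, Taylor's theorem gives
$$F(\varphi'+v)-F(\varphi')-2\langle g(\varphi'),v\rangle\ge(1-O(p))|v|^2-(2p\kappa_1+O(p^2))|v|.$$
The right side is at least $-p^2\kappa_1^2(1+O(p))$. The left side is convex in $v$, zero at $v=0$ and positive on $|v|=1/2$. It is therefore positive for all larger $|v|$.

Since $F(\varphi')=1+O(p)$, we obtain
$$F(\varphi)-2\langle g(\varphi'),\varphi-\varphi'\rangle\ge e^{-p^2\kappa_1^2(1+O(p))}F(\varphi').$$
Homogeneity extends this to all $\varphi,\varphi'$, the case $\varphi'=0$ being immediate.

Sum over the capacitors with weights $c_i$. The inner products cancel by (4). Iterating over $T$ phases and using $F(G,0)=G^{2+p}F(1,0)$ gives
$$L\ge p\ln G-Tp^2\kappa_1^2(1+O(p)).$$
Take $p=\ln G/(2\kappa_1^2T)$, which tends to zero. Then $L\ge(1-o(1))(\ln G)^2/(4\kappa_1^2T)$. Finally, let $\kappa_1\downarrow\kappa$. ∎

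## Appendix B: The Conversion Theorem

Constants in this appendix depend only on $\varepsilon$ and $M$.

**Derivation of a constant-efficiency conversion:**

We claim that there are $T_0$ and $c_0>0$ such that
$$\mu\to_{T_0}c_0\nu\tag{18}$$
for every $\mu\in\mathcal C_M$ and every $\nu$ on $[-2,2]^2$ of mass at most $1$.

The states with $|\varphi|^2\ge1/(2M)$ carry at least half the energy of $\mu$. By (3), they have mass at least $1/(8+4\varepsilon)$. Each has a plate potential of magnitude at least $2v:=(2M(4+2\varepsilon))^{-1/2}$. For at least half of this mass, that potential has a common sign $\pm$.

Tap those plates to $\pm v$, and cancel the draw by moving blanks to $(\pm v,0)$. This yields a constant mass of that state. A bounded number of steps (12), with all potentials negated if necessary, then yields a constant mass of $\pm(3,-3)$. Finally, move blanks to $c_0\nu$ and cancel their draw, of total variation $O(c_0)$, by taps. This proves (18).

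**Derivation of the pump:**

Let $\mu,\nu\in\mathcal C_M$ and $n\ge1$. Take the $n$-move paths from $\varphi$ to $0$ with weight $d\mu(\varphi)$, and those from $0$ to $\varphi$ with weight $d\nu(\varphi)$. Their total draw $\eta$ lies on $[-1,1]$ and has total variation $O(1)$. The two marginals have equal energy, and $\int|\varphi'-\varphi|^2d\pi=2/n$. Hence (11) gives $\int s\,d\eta=1/n$.

Add forward loops with weight $d\eta^+(s)$ and reversed loops with weight $d\eta^-(s)$. By (13), the draw becomes $(\int s\,d\eta)\delta_1$ plus a term of total variation $O(1/n)$. Cancel all of it by tapping mass $O(1/n)$ of the state $u=(2,-2)$.

The intermediate states of the paths and loops occur in both marginals. They form an ensemble $\gamma_0$ on $[-1,1]^2$ of mass at most $C_1n$. With $C_1$ large enough,
$$\mu+\gamma_0+(C_1/n)\delta_u\to_1\nu+\gamma_0.$$

Fix an integer constant $\ell$ so large that $\gamma_0/(\ell n)$ has mass and energy at most $1/32$. Add mass at $(1,0)$ to obtain an ensemble $\gamma$ of energy exactly $1/32$. Its mass is at most $1/16$, so $32\gamma\in\mathcal C_M$. Applying the last relation $\ell n$ times with weight $x/(\ell n)$ gives
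$$x\mu+\gamma+(C_1/n)\delta_u\to_{\ell n}x\nu+\gamma,\qquad0\le x\le1.\tag{19}$$

**Derivation of (14):**

We use induction on $\tau$, simultaneously for all pairs in $\mathcal C_M$. Put $\tau'=\lfloor\tau/4\rfloor$ and $n=\lfloor\tau/(2\ell)\rfloor$. Choose $\tau_0\ge T_0$ so that $\tau>\tau_0$ implies $\tau'\ge\max(T_0,\tau/8)$ and $n\ge\tau/(4\ell)$. Set
$$C=\max(\tau_0M,\,8\ell C_1)/c_0.$$
For $T_0\le\tau\le\tau_0$, (14) follows by applying (18) to $\nu/M$.

For $\tau>\tau_0$, put $A=1+C/\tau'$ and proceed in three stages.

1. In $\tau'$ phases, convert $(A/32)\mu$ to $\gamma$ by induction. At the same time, convert $C_1\mu/(c_0n)$ to $(C_1/n)\delta_u$ by (18).
2. In $\ell n$ phases, apply (19) with $x=1-1/(32A)$.
3. In $\tau'$ phases, convert $\gamma$ to $\nu/(32A)$ by induction.

This produces $\nu$ in at most $\tau$ phases. Since $A-1/A\le2C/\tau'$, the multiple of $\mu$ consumed is
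$$1+\frac{A-1/A}{32}+\frac{C_1}{c_0n}\le1+\frac{C}{2\tau}+\frac{4\ell C_1}{c_0\tau}\le1+\frac C\tau.$$
This proves Theorem 4. ∎

## Appendix C: Achieving the Sharp Constant

Fix $0<\delta<1$. We will choose a large constant $R$ and then let an integer $\tau$ grow. The constants $C$ and $C'$ may depend on $\varepsilon$ and $\delta$, but not on $R$ or $\tau$. Constants in $O_R(\cdot)$ may also depend on $R$.

**Derivation of a near-optimal flow:**

By (8), $\kappa$ is the uniform distance from $(\alpha,\beta)$ to the subspace of pairs $(\psi,\psi'/2)$. The Hahn–Banach and Riesz theorems give an $\mathbb R^2$-valued measure on $\mathbb R/\pi\mathbb Z$ of total variation $1$ that annihilates this subspace and pairs with $(\alpha,\beta)$ to give $-\kappa$.

Mollify this measure. It still annihilates the subspace, its total variation does not increase, and its pairing changes arbitrarily little. Integration by parts shows that its smooth density has the form $(k'/2,k)$. Hence there are smooth $\pi$-periodic functions $k$ and $f>0$, with $f\ge\sqrt{k'^2/4+k^2}$, such that
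$$J=-\int_0^{2\pi}\Big(\frac{\alpha k'}2+\beta k\Big)d\theta\quad\text{and}\quad W=\int_0^{2\pi}f\,d\theta\quad\text{satisfy}\quad\frac JW\ge(1-\delta)\kappa.$$
Define $\lambda>1$ by $\ln\lambda=2J/W$.

Let $\chi(r)$ be smooth, equal to $0$ near $[0,1]$ and to $1$ near $[2,\infty)$. Put $H=\chi(r)k(\theta)/(2r^2)$ and
$$j=r^{-1}(\partial_\theta H)\,\omega-(\partial_rH)\,\omega^\perp.$$
This field is smooth, odd, integrable and divergence-free. For $r\ge2$ it equals $r^{-3}(k'\omega/2+k\omega^\perp)$.

Define its draw density $\eta$ by $\int\langle g(\varphi),j\rangle\,d\varphi=\int g(s)\eta(s)\,ds$. Up to a constant factor, $\eta(s)$ is the sum of the integrals of $(Kj)_1$ along the line $a=s$ and of $(Kj)_2$ along $b=s$. It is therefore smooth and odd. We claim that
$$\eta\text{ has compact support, and }\int s\,\eta(s)\,ds=J.\tag{20}$$

Take $g(s)=s\mathbf 1\{|s|\le A\}$ with $A$ large. Since $\langle\varphi,j\rangle=\partial_\theta H$, its integral over $r\le A$ is zero. Subtracting that integral gives
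$$\int_{-A}^As\,\eta(s)\,ds=\int\sum_{i=1}^2\varphi_i(Kj)_i\big(\mathbf 1\{|\varphi_i|\le A\}-\mathbf 1\{r\le A\}\big)\,d\varphi,$$
where $i$ here indexes the two plates.

The bracket vanishes for $r\le2$. For $\varphi=r\omega$ with $r\ge2$, the remaining factors depend on $r$ only through $dr/r$. The bracket integrates against $dr/r$ to $-\ln|\omega_i|$. The result is
$$-\int_0^{2\pi}\langle\Gamma(\omega),\,k'\omega/2+k\omega^\perp\rangle\,d\theta=J.$$
This holds for every large $A$, and $s\eta(s)$ is even. Thus (20) follows.

**Derivation of a balanced phase:**

Let $\rho[r_1,r_2]$ be the ensemble with density $r^{-4}f(\theta)$ on $r_1\le r\le r_2$. It satisfies
$$e(\rho[r_1,r_2])=W\ln(r_2/r_1),\qquad S_t\,\rho[r_1,r_2]=\rho[tr_1,tr_2].$$
Let $\xi$ be the measure $ds$ on a segment $\{(s,0)\}$ whose interior contains the support of $\eta$. On this segment, put $\sigma=\eta'(s)\,ds/(1+\varepsilon)$. By (20),
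$$e(\sigma)=\int s^2\eta'(s)\,ds=-2J=-W\ln\lambda.\tag{21}$$

Take $R\ge\max(2,\lambda)$ and $h=1/\tau$. The field $j_R(\varphi)=j(\varphi)-R^{-3}j(\varphi/R)$ is divergence-free and supported in $1<r<2R$. Put $v=r^4j_R/f$. Then $|v|\le r$ on $2\le r\le R$, and $|v|\le Cr$ everywhere.

Let $\pi$ consist of three families of moves.

1. The moves $\varphi-hv(\varphi)\to\varphi$, with weight $\rho[1,2R]$. Their draw density is $h\eta(s)-hR^{-2}\eta(s/R)$.
2. The moves $(s+h\eta(s)/(1+\varepsilon),0)\to(s,0)$, with weight $\xi$. Their draw density is $-h\eta(s)$.
3. The image under $S_R$ of the second family with $\eta$ replaced by $-\eta$. Its draw density is $hR^{-2}\eta(s/R)$.

Thus $\pi$ is exactly balanced, and $\pi_{\rm out}=\rho[1,2R]+\xi+S_R\xi$.

For small $h$, the map from final to initial state in each family is a diffeomorphism that is the identity near the boundary of its domain. Change variables and expand in $h$. The first family has no first-order term, because $\operatorname{div}j_R=0$. Therefore
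$$\pi_{\rm out}-\pi_{\rm in}=h(\sigma-S_R\sigma)+\zeta,\tag{22}$$
where $\zeta$ has total variation $O_R(h^2)$. Since $e(\sigma)=e(S_R\sigma)$, (11) gives
$$-e(\zeta)=\int|\varphi'-\varphi|^2d\pi\le h^2(W\ln R+C).\tag{23}$$

**Derivation of one round:**

Define two ensembles that do not depend on $\tau$:
$$U=\pi_{\rm out}+\sigma^-+S_R\sigma^+,\qquad U'=\pi_{\rm out}+\sigma^++S_R\sigma^-.$$
Applying $\pi$ a total of $\tau$ times gives
$$U+\tau\zeta^-\to_\tau U'+\tau\zeta^+.\tag{24}$$
Indeed, by (22) the ensemble interpolates linearly between the two sides. Before each step it contains $\pi_{\rm out}+h(\sigma^-+S_R\sigma^+)+\zeta^-$, which is at least $\pi_{\rm in}$.

We next turn $U'$ into $S_\lambda U$. Put
$$E_1=\rho[1,\lambda]+\xi+\sigma^+,\qquad E_1'=S_\lambda(\xi+\sigma^-),$$
$$E_2=\xi+\sigma^-,\qquad E_2'=\rho[2,2\lambda]+S_\lambda(\xi+\sigma^+).$$
Then
$$U'=\rho[\lambda,2R]+E_1+S_RE_2,\qquad S_\lambda U=\rho[\lambda,2R]+E_1'+S_RE_2'.$$
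By (21), $e(E_i)=e(E_i')$. None of these four ensembles depends on $R$ or $\tau$.

Let $\tau_1=\lceil\delta\tau\rceil$. Theorem 4 gives $(1+C/\tau_1)E_i\to_{\tau_1}E_i'$ for $i=1,2$. Combining this with (24),
$$U+Z\to_{\tau+\tau_1}S_\lambda U+\tau\zeta^+,\qquad Z=\tau\zeta^-+\frac C{\tau_1}(E_1+S_RE_2).$$

It remains to produce $S_\lambda Z$ for the next round. We make it from $Z'=\frac{1+\delta}\tau S_\lambda U+\tau\zeta^+$. Using $e(U)\ge W\ln R$ and (23),
$$e(Z')-e(Z)\ge\frac{\delta W\ln R-C'}\tau.$$
Fix $R$ so large that the right side is at least $1/\tau$.

With $R$ fixed, $Z'$ and $S_\lambda Z$ have uniformly bounded supports, masses $O_R(1/\tau)$ and energies of exact order $1/\tau$. Theorem 4 therefore applies with constants independent of $\tau$. In $\tau_1$ phases it needs excess energy $O_R(\tau^{-2})$, which is less than $1/\tau$ for large $\tau$. Hence $Z'\to_{\tau_1}S_\lambda Z$, and so
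$$U+Z\to_{\tau+2\tau_1}\Big(1-\frac{1+\delta}\tau\Big)S_\lambda(U+Z).\tag{25}$$

**Derivation of the upper bound in (9):**

Put $n=\lceil\ln G/\ln\lambda\rceil$ and $\tau=\lfloor T/((1+3\delta)n)\rfloor$. Both tend to infinity. Take any $G'\in(G,2G]$.

Convert $\delta_{(1,0)}$ to a multiple of $U+Z$ in $\tau$ phases. Apply (25) $n$ times. Then convert the result to a multiple of $\delta_{(G',0)}$ in $\tau$ phases. Since $G'/\lambda^n\in(1/\lambda,2]$, Theorem 4 bounds the loss of each end conversion by $O_R(1/\tau)$, uniformly in $G'$.

For large $n$ and $\tau$, the number of phases is $2\tau+n(\tau+2\tau_1)\le T$. The total loss is at most $(1+\delta+o(1))n/\tau$. Apply Lemma 1, let $G'\downarrow G$, and use $\ln\lambda\ge2(1-\delta)\kappa$. This gives
$$L^*(G,T)\le(1+o(1))\,\frac{(1+\delta)(1+3\delta)}{(1-\delta)^2}\cdot\frac{(\ln G)^2}{4\kappa^2T}.$$
Since $\delta$ was arbitrary and $\Lambda=4\kappa$, Theorem 3 follows. ∎
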